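# Linearization of the Landweber iteration for nonlinear ill-posed problems: the tangential cone condition and exact convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a theorem of Hartman–Grobman type for nonlinear ill-posed problems in Hilbert spaces. Suppose that the forward operator satisfies the tangential cone condition with a constant proportional to the distance of the two points, and that its derivative $A$ at the solution is injective and scaled so that $\|A\|^2\le 1/2$. Then, for any given $\beta\in(1,2)$, the Landweber iteration is locally conjugate to the Landweber iteration of the linearized equation, by a homeomorphism $H(e)=e+O(\|e\|^\beta)$. No spectral gap, source condition or range invariance is needed. If $A$ is not injective, the same holds on the set of starting points attracted to the solution. We also obtain a necessary and sufficient condition for Hölder rates of every order, both for exact data and for the discrepancy principle. It is a source condition on a transformed initial error, and an example shows that the transformation cannot be omitted. The proofs rest on the fact, valid in all Banach spaces, that the tangential cone condition implies estimates for the derivative which have been regarded as stronger. The results apply to two elliptic parameter identification problems.

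## 1 Introduction

We study an ill-posed operator equation

$$F(x)=y \tag{1}$$

with a solution $x^\dagger$, for which the available data $y^\delta$ satisfy

$$\|y^\delta-y\|\le\delta . \tag{2}$$

In Hilbert spaces the basic iterative method for (1) is the Landweber iteration

$$x_{k+1}^\delta=x_k^\delta-F'(x_k^\delta)^*\big(F(x_k^\delta)-y^\delta\big). \tag{3}$$

Hanke, Neubauer and Scherzer [10] proved its convergence under the tangential cone condition

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\,\|F(z)-F(x)\| . \tag{4}$$

Kaltenbacher, Schöpfer and Schuster [17] carried this result over to Banach spaces and treated the iteratively regularized Gauss–Newton method under the same condition. In the examples of [9, 10, 17], condition (4) is obtained in the strong form

$$\|F(z)-F(x)-F'(x)(z-x)\|\le K\,\|z-x\|\,\|F(z)-F(x)\| . \tag{5}$$

For linear operators the speed of (3) is completely described by the spectral decay of the initial error, see [2]. For nonlinear operators, rates under source conditions have been proved with the additional range invariance

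$$F'(x)=G_xF'(x^\dagger),\qquad \|G_x-I\|\le C\|x-x^\dagger\| , \tag{6}$$

or close variants of it, and only up to the order $k^{-1/2}$, or $\delta^{1/2}$ for noisy data [5, 10, 12, 15]. Another approach assumes Hölder stability of the inverse [4]. For the Gauss–Newton method, which refers back to the initial guess in every step, rates are available under (4) [14]. Its earlier theory [3, 13] uses estimates for $F'(z)-F'(x)$, and in [17, Remark 1] the conditions of [3] are described as somewhat stronger than (4). The gap between (4) and range invariance is discussed in [16].

The aim of this article is to determine what the tangential cone condition alone says about the iteration. There are three results.

1. In arbitrary Banach spaces, (4) and (5) imply estimates for $F'(z)-F'(x)$ of the type used in [3, 13]. For $C^1$ operators, (5) is locally equivalent to the estimate of [13] (Theorem 1).
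2. In Hilbert spaces, under (5) and a scaling of $F$, the iteration with exact data becomes *exactly* the linear Landweber iteration after a local change of variables $H(e)=e+O(\|e\|^\beta)$. This holds for any given $\beta\in(1,2)$, on the set of starting points attracted to $x^\dagger$ (Theorem 3). It fails for $\beta=2$, and it fails if (5) is replaced by (4).
3. Under the same assumptions, for every $\nu>0$ and all starting points near $x^\dagger$, the rates $O(k^{-\nu})$ and $O(\delta^{2\nu/(2\nu+1)})$ hold if and only if $W(x_0-x^\dagger)$ lies in the linear source class of order $\nu$. Here $W$ is an explicit bi-Lipschitz map (Corollary 3).

The Hartman–Grobman theorem, and its versions with a conjugacy tangent to the identity, concern hyperbolic fixed points [8, 11, 18, 20]. The linearization of the Navier–Stokes equations by Foias and Saut [7] also uses a spectral gap. For an ill-posed problem the number $1$ belongs to the spectrum of the linearized iteration, and convergence may be arbitrarily slow, so these results do not apply. We use the classical Lyapunov–Perron sums, but with a splitting of the spectrum that moves with the orbit. The splitting is controlled by logarithmic convexity, an idea that goes back to Agmon and Nirenberg [1] and is used in a related way by Simon [19].

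Section 2 fixes the notation and contains two linear estimates. Section 3 deals with the tangential cone condition. The linearization is constructed in Section 4, and noisy data are treated in Section 5. Section 6 contains counterexamples and the applications.

## 2 Mathematical setup

Subsection 2.1 writes (3) as a perturbed linear recursion. Subsection 2.2 introduces the norms in which the perturbation is measured, and subsection 2.3 states the assumptions. Except in Theorem 1 and its two corollaries, $X$ and $Y$ are real Hilbert spaces.

### 2.1 The iteration and its linearization

Let $A=F'(x^\dagger)$. We assume

$$\|A\|^2\le \tfrac12 . \tag{7}$$

This is a restriction on the step size only: a constant step size $\omega$ in (3) amounts to multiplying (1) by $\sqrt\omega$, which changes neither (4) nor (5). The operator $S=I-A^*A$ is self-adjoint with spectrum in $[\frac12,1]$. Put

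$$R(e)=F(x^\dagger+e)-y,\qquad T(e)=F'(x^\dagger+e),\qquad N(e)=A^*Ae-T(e)^*R(e).$$

For exact data the errors $e_k=x_k-x^\dagger$ satisfy

$$e_{k+1}=\Phi(e_k),\qquad \Phi(e)=Se+N(e). \tag{8}$$

The linearized equation has the error recursion $e_{k+1}=Se_k$. For noisy data we stop at

$$k_*=\min\{k:\ \|F(x_k^\delta)-y^\delta\|\le\tau\delta\},\qquad \tau\ge3 . \tag{9}$$

Let $E_\lambda$ be the spectral projection of $A^*A$ for $[0,\lambda]$. The source class of order $\nu>0$ is

$$X_\nu=\{f\in X:\ \|E_\lambda f\|=O(\lambda^\nu)\text{ as }\lambda\to0\}.$$

It contains the range of $(A^*A)^\nu$. The following equivalence is well known, cf. [2]:

$$f\in X_\nu\iff\|S^kf\|=O(k^{-\nu}). \tag{10}$$

It follows from $\frac14\|E_{1/k}f\|\le\|S^kf\|\le\sum_{n\ge0}e^{1-2^{n-1}}\|E_{2^n/k}f\|$.

### 2.2 Energy norms

For sequences indexed by a set $J\subseteq\mathbb Z$, let $\|\cdot\|_2$ be the $\ell^2$ norm over $J$. Maps act on sequences term by term. We define

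$$\|u\|_J=\max\Big\{\sup_{k\in J}\|u_k\|,\ \|Au\|_2\Big\},\qquad \|g\|_J^*=\sup_{\|h\|_J\le1}\ \sum_{k\in J}|\langle g_k,h_k\rangle| .$$

**Lemma 1.** *(i) If $u_{k+1}=Su_k+g_k$ for $l\le k<n$, then*

$$\|u\|_{[l,n]}\le\|u_l\|+2\|g\|^*_{[l,n)} .$$

*(ii) Let $J$ be finite and $k\in\mathbb Z$. Let $\pi_j$, $j\in J$, be real Borel functions on $[\frac12,1]$ such that $|\pi_j|\le\Pi$, and such that $s^{k-1-j}\le L$ whenever $\pi_j(s)\ne0$. Then*

$$\Big\|\sum_{j\in J}S^{k-1-j}\pi_j(S)g_j\Big\|\le\Pi L\,\|g\|_J^* .$$

*Proof.* (i) Test the recursion with $u_{k+1}$ and use $2\langle Su_k,u_{k+1}\rangle\le\langle Su_k,u_k\rangle+\langle Su_{k+1},u_{k+1}\rangle$. This gives

$$\|u_{k+1}\|^2+\|Au_{k+1}\|^2+\|Au_k\|^2\le\|u_k\|^2+2\langle g_k,u_{k+1}\rangle .$$

Summation yields $\|u\|_{[l,n]}^2\le\|u_l\|^2+2\|g\|^*_{[l,n)}\|u\|_{[l,n]}$, which implies the claim.

(ii) For $v\in X$ put $h_j=S^{k-1-j}\pi_j(S)v$. Then $\|h_j\|\le\Pi L\|v\|$. For fixed $s<1$, comparison with a geometric series gives

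$$\sum_{j\in J}(1-s)s^{2(k-1-j)}\pi_j(s)^2\le\Pi^2L^2\,\frac{1-s}{1-s^2}\le\Pi^2L^2 .$$

By the spectral theorem $\|h\|_J\le\Pi L\|v\|$. Now test the sum with $v$. □

### 2.3 Assumptions on the forward operator

The operator $F$ is defined on the closed ball $\mathcal B_\rho(x^\dagger)$, and $F'(x):X\to Y$ is a bounded linear operator for each $x$ in this ball. As in [17], it need not be a derivative. Whenever (4) or (5) is assumed, it is assumed for all $x,z\in\mathcal B_\rho(x^\dagger)$. Balls around $0$ are written $\mathcal B_\rho$.

From Proposition 1 on, (5) and (7) are standing assumptions. We set

$$\rho_1=\min\{\rho/3,\ 1/(8K)\},\qquad \rho_0=c_0\min\{\rho,\ 1/K\},$$

where $c_0>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants unless a dependence is stated.

## 3 Structure of the tangential cone condition

Condition (4) constrains $F'(x)$ only in the direction $z-x$. Applying it to three points gives information in every direction. The argument is short, but we have not found it in the literature.

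**Theorem 1.** *Let $X$ and $Y$ be Banach spaces.*

*(a) Let (4) hold with $\eta<1$. If $z\in\mathcal B_\rho(x^\dagger)$ and $\mathcal B_t(x)\subseteq\mathcal B_\rho(x^\dagger)$, then for all $h\in X$*

$$\|(F'(z)-F'(x))h\|\le\frac{2\eta}{1-\eta}\|F'(x)h\|+\frac{2\eta}{t}\|F(z)-F(x)\|\,\|h\| . \tag{11}$$

*In particular, with $c_R=2\eta/(1-\eta)$ and $c_Q=2c_R/\rho$, we have on $\mathcal B_{\rho/2}(x^\dagger)$*

$$\|(F'(z)-F'(x))h\|\le c_R\|F'(x)h\|+c_Q\|F'(x)(z-x)\|\,\|h\| . \tag{12}$$

*(b) Let (5) hold. Then for $x,z\in\mathcal B_{\rho_1}(x^\dagger)$ and $h\in X$*

$$\|(F'(z)-F'(x))h\|\le4K\big(\|z-x\|\,\|F'(x)h\|+\|F'(x)(z-x)\|\,\|h\|\big). \tag{13}$$

*(c) Conversely, let $F$ be $C^1$ with derivative $F'$ on a ball of radius $\rho'$. If (12) holds there and $\kappa=c_R+c_Q\rho'<\fr12$, then (4) holds there with $\eta=\kappa/(1-\kappa)$. If (13) holds there and $\rho'\le1/(16K)$, then (5) holds there with the constant $8K$.*

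*Proof.* Write $\mathcal E(z,x)=F(z)-F(x)-F'(x)(z-x)$. For $w=x+h$ in the ball,

$$(F'(x)-F'(z))h=\mathcal E(w,z)-\mathcal E(w,x)-\mathcal E(x,z). \tag{14}$$

Put $d_1=\|F(w)-F(x)\|$ and $d_2=\|F(z)-F(x)\|$, so that $\|F(w)-F(z)\|\le d_1+d_2$. The assertions are homogeneous in $h$, so we may choose its length.

(a) Take $\|h\|=t$. The norm of (14) is at most $2\eta(d_1+d_2)$. By (4), $(1-\eta)d_1\le\|F'(x)h\|$ and $(1-\eta)d_2\le\|F'(x)(z-x)\|$.

(b) Take $\|h\|=t:=\|z-x\|$. Then $w\in\mathcal B_\rho(x^\dagger)$, $\|w-z\|\le2t$ and $Kt\le\frac14$. The norm of (14) is at most $3Kt(d_1+d_2)$. By (5), $d_1\le\frac43\|F'(x)h\|$ and $d_2\le\frac43\|F'(x)(z-x)\|$.

(c) With $h=z-x$ we have $\mathcal E(z,x)=\int_0^1(F'(x+sh)-F'(x))h\,ds$. Its norm is at most $\kappa\|F'(x)h\|$ in the first case. In the second case it is at most $4K\|h\|\,\|F'(x)h\|$, where $4K\|h\|\le\frac12$. Insert $\|F'(x)h\|\le d_2+\|\mathcal E(z,x)\|$. □

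Inequality (13) is the nonlinearity condition of Jin and Tautenhahn [13]. The next statement identifies the gap between (4) and range invariance.

**Corollary 1.** *Let (4) hold with $\eta<1$.*

*(i) If $X$ and $Y$ are Hilbert spaces, then for $x,z\in\mathcal B_{\rho/2}(x^\dagger)$ there are linear operators $U,Q$ with*

$$F'(z)=(I+U)F'(x)+Q,\qquad\|U\|\le\sqrt2\,c_R,\qquad\|Q\|\le\sqrt2\,c_Q\|F'(x)(z-x)\| .$$

*(ii) If $X$ and $Y$ are Banach spaces and $\rho=\infty$, then $F=G\circ A$ with a bi-Lipschitz map $G$ defined on the range of $A$.*

*Proof.* (i) We argue as in Douglas' lemma [6]. By (12), the map

$$\big(c_RF'(x)h,\ c_Q\|F'(x)(z-x)\|\,h\big)\mapsto(F'(z)-F'(x))h$$

is well defined on a subspace of $Y\oplus X$ and has norm at most $\sqrt2$. Extend it by continuity, and by zero on the orthogonal complement.

(ii) Letting $t\to\infty$ in (11) shows that $\|F'(x)h\|$ and $\|Ah\|$ are uniformly comparable. By (4), so are $\|F(z)-F(x)\|$ and $\|A(z-x)\|$. □

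The factorization in (i) is that of Blaschke, Neubauer and Scherzer [3], except that they bound $Q$ by $\|F'(x^\dagger)(z-x)\|$. The two bounds agree up to constants when one of the points is $x^\dagger$.

In [17, Theorem 1] the limit of the Banach space Landweber iteration is identified under an additional range inclusion. Theorem 1 gives a quantitative statement without it. For this corollary only, we use the notation of [17]. The iteration is

$$J_p(x_{k+1})=J_p(x_k)-\mu_kF'(x_k)^*j_r(F(x_k)-y),$$

with duality mappings $J_p,j_r$, and the Bregman distance satisfies $\Delta_p(x,z)\ge c_p\|x-z\|^p$. By [17, Proposition 2 and Theorem 1], the iterates converge to a solution $x_\infty$, and

$$\sum_k\mu_k\|F(x_k)-y\|^r\le c_*\Delta_p(x_0,x^\dagger),\qquad c_*=p/(1-c_1),$$

where $c_1<1$ is the constant in [17, (14)].

**Corollary 2.** *In this setting, let (4) hold on a ball that contains $x^\dagger$, the iterates and $\mathcal B_t(x_\infty)$. Let $x^\dagger$ minimize $\Delta_p(x_0,\cdot)$ among the solutions in this ball. Then*

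$$\|x_\infty-x^\dagger\|^{p-1}\le\frac{c_*\eta}{c_pt}\,\Delta_p(x_0,x^\dagger).$$

*Proof.* By (4), the solutions in the ball form a convex set, and $h=x_\infty-x^\dagger$ satisfies $F'(x_\infty)h=0$. Minimality gives $\langle J_p(x^\dagger)-J_p(x_0),h\rangle\ge0$. Using (11) with $x=x_\infty$ and $z=x_k$, we obtain

$$2c_p\|h\|^p\le\langle J_p(x_\infty)-J_p(x^\dagger),h\rangle\le\langle J_p(x_\infty)-J_p(x_0),h\rangle\le\frac{2\eta}t\|h\|\sum_k\mu_k\|F(x_k)-y\|^r . \qquad\square$$

We return to Hilbert spaces. The following estimate does not depend on the length of the index set, and this is what replaces hyperbolicity.

**Proposition 1.** *Let $e,\tilde e,h$ be sequences on $J$, and let $E=\max\{\|e\|_J,\|\tilde e\|_J\}\le\rho_1$. Then*

$$\|(T(e)-A)h\|_2\le8KE\|h\|_J,\qquad\|T(e)h\|_2\le2\|h\|_J, \tag{15}$$

$$\|N(e)\|_J^*\le12KE\|Ae\|_2,\qquad\|N(e)-N(\tilde e)\|_J^*\le60KE\,\|e-\tilde e\|_J . \tag{16}$$

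*Proof.* Estimate (15) follows from (13) with $x=x^\dagger$ and from $8KE\le1$. Put $v=e-\tilde e$ and $D=R(e)-R(\tilde e)$. From (5), (13) and (15) we get

$$\|(T(e)-T(\tilde e))h\|_2\le16K\|v\|_J\|h\|_J,\qquad\|R(\tilde e)\|_2\le\tfrac43\|A\tilde e\|_2,$$

$$\|D\|_2\le\tfrac43\|T(\tilde e)v\|_2\le3\|v\|_J,\qquad\|D-Av\|_2\le2KE\|D\|_2+8KE\|v\|_J\le14KE\|v\|_J .$$

Term by term we have

$$\langle N(e)-N(\tilde e),h\rangle=\langle Av-D,Ah\rangle-\langle D,(T(e)-A)h\rangle-\langle R(\tilde e),(T(e)-T(\tilde e))h\rangle .$$

The Cauchy–Schwarz inequality gives the second estimate in (16), because $14+24+\frac{64}3\le60$. For $\tilde e=0$ the last term vanishes, and $\|D\|_2\le\frac43\|Ae\|_2$, $\|D-Ae\|_2\le\frac43KE\|Ae\|_2$. This gives the first estimate. □

We also need the monotonicity argument of [10]. For $\|e\|\le2\rho_0$, (13) gives $\|T(e)\|\le(1+8K\|e\|)\|A\|\le1$. By (5),

$$\|\Phi(e)\|^2\le\|e\|^2-(1-2K\|e\|)\|R(e)\|^2\le\|e\|^2-\tfrac12\max\{\|R(e)\|^2,\|Ae\|^2\}. \tag{17}$$

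Hence the norms along an orbit of (8) in $\mathcal B_{\rho_0}$ do not increase, and

$$\|e\|_{[k,\infty)}\le2\|e_k\|,\qquad\|N(e)\|^*_{[k,\infty)}\le48K\|e_k\|^2 . \tag{18}$$

## 4 Linearization of the Landweber iteration

We first construct an explicit map $W$ that detects all Hölder rates. The exact conjugacy $H$ is a refinement of this construction.

### 4.1 The effective initial error

For $e_0\in\mathcal B_{\rho_0}$ with orbit $(e_j)$ define

$$W(e_0)=e_0+\sum_{j\ge0}S^{-j-1}P_jN(e_j),\qquad P_j=E_{1/(j+1)} . \tag{19}$$

**Theorem 2.** *Let (5) and (7) hold. Then the series (19) converges, and:*

*(i) $W(0)=0$, and $W-I$ has Lipschitz constant at most $CK\rho'$ on $\mathcal B_{\rho'}$ for $\rho'\le\rho_0$. Thus $W$ is a bi-Lipschitz map of $\mathcal B_{\rho_0}$ onto a set containing $\mathcal B_{\rho_0/2}$.*

*(ii) $e_k\to0$ if and only if $W(e_0)\perp\mathcal N(A)$.*

*(iii) For every $\nu>0$, $\|e_k\|=O(k^{-\nu})$ if and only if $W(e_0)\in X_\nu$. In this case $\|e_k-S^kW(e_0)\|=O(k^{-2\nu})$.*

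*Proof.* On the part of the spectrum of $S$ selected by $P_j$ we have $s^{-j-1}\le4$. Hence (19) converges by Lemma 1(ii) and the first estimate in (16).

For two orbits in $\mathcal B_{\rho'}$, Lemma 1(i) with (16) and (18) gives $\|e-\tilde e\|_{[0,\infty)}\le2\|e_0-\tilde e_0\|$. Lemma 1(ii) and (16) then give the Lipschitz bound. The rest of (i) follows from the contraction principle.

Write $m_k=\|e_k\|$. Variation of constants gives

$$e_k-S^kW(e_0)=\sum_{j<k}S^{k-1-j}(I-P_j)N(e_j)-\sum_{j\ge k}S^{k-1-j}P_jN(e_j).$$

The second sum has norm at most $CKm_k^2$. Split the first sum into the groups $2^{-n-1}k<j+1\le2^{-n}k$, $n\ge0$. In group $n$, only spectral values with $1-s>2^n/k$ occur, and $k-1-j\ge(1-2^{-n})k$. So Lemma 1(ii) applies with $L=e^{1-2^n}$. By (18), the group contributes at most $CKe^{-2^n}m^2_{\lfloor2^{-n-1}k\rfloor}$. Therefore, for every $\nu>0$,

$$\|e_k-S^kW(e_0)\|\le C_\nu K\max_{0\le j\le k}\Big(\frac{j+1}{k+1}\Big)^\nu m_j^2 . \tag{20}$$

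Let $m_\infty=\lim m_k$. For $\nu=1$ the right side of (20) tends to $C_1Km_\infty^2$, which is at most $m_\infty/2$. The vectors $S^kW(e_0)$ tend to the projection of $W(e_0)$ onto $\mathcal N(A)$. This proves (ii).

If $m_k=O(k^{-\nu})$, then (20) with $2\nu$ in place of $\nu$, together with (10), gives the assertions in (iii).

Conversely, let $W(e_0)\in X_\nu$. By (ii) there is an $l$ with $C_\nu Km_l\le\frac12$. Put $b_k=\max_{j\le k}(j+1)^\nu m_j$. Then (10) and (20) give

$$b_k\le O(1)+C_\nu Km_0b_l+\tfrac12b_k ,$$

so $(b_k)$ is bounded. □

**Remark 1.** Suppose that only (4) holds, with small $\eta$. Using (11) instead of (13), one obtains $\|T(e)\|\le1$ and $\|N(e)\|^*_{[k,\infty)}\le C\eta\|Ae\|_2\le C\eta m_k$ along orbits in $\mathcal B_\rho$. Then (20) holds with $\eta m_j$ in place of $Km_j^2$. Hence (ii) and the equivalence in (iii) remain valid if $\eta$ is small in terms of $\nu$.

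### 4.2 The conjugacy

Let $\Sigma=\{e\in\mathcal B_{\rho_0}:\Phi^k(e)\to0\}$. By Theorem 2, $\Sigma=W^{-1}(\mathcal N(A)^\perp)$. In particular, $\Sigma=\mathcal B_{\rho_0}$ if $A$ is injective. The main result of the article is the following.

**Theorem 3.** *Let $X,Y$ be Hilbert spaces, let (5) and (7) hold, and let $1<\beta<2$. There are a relatively open neighborhood $\mathcal U$ of $0$ in $\Sigma$ with $\Phi(\mathcal U)\subseteq\mathcal U$, an open ball $\mathcal V$ around $0$ in $\mathcal N(A)^\perp$, and a homeomorphism $H:\mathcal U\to\mathcal V$ such that*

$$H(\Phi(e))=(I-A^*A)H(e),\qquad\|H(e)-e\|\le C_H\|e\|^\beta . \tag{21}$$

*The radius of $\mathcal V$ and the constant $C_H$ depend only on $\beta$, $K$ and $\rho$. In particular, for $e_0\in\mathcal U$ and all $k\ge0$,*

$$\|x_k-x^\dagger-(I-A^*A)^kH(e_0)\|\le C_H\|x_k-x^\dagger\|^\beta .$$

Thus the quotient of the nonlinear and the linear error norms tends to one for every $e_0\in\mathcal U\setminus\{0\}$, whatever the speed of convergence.

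In the rest of this section, constants may depend on $\beta$. We fix $r=c\rho_0$, with $c\in(0,1)$ sufficiently small in terms of $\beta$.

**Truncation.** Let $\psi$ equal $1$ on $[0,r/20]$, vanish on $[r/10,\infty)$, and be affine in between. Put

$$\hat N(e)=\psi(\|e\|)N(e),\qquad\hat\Phi=S+\hat N ,$$

with $\hat N=0$ outside $\mathcal B_{r/10}$. Since $\psi$ has Lipschitz constant $20/r$, the two estimates in (16) give

$$\|\hat N(z)-\hat N(\tilde z)\|_J^*\le CKE\|z-\tilde z\|_J\quad\text{if }E=\max\{\|z\|_J,\|\tilde z\|_J\}\le4r . \tag{22}$$

Taking for $J$ a single point shows that $\hat N$ has Lipschitz constant at most $1/10$. So $\hat\Phi$ is a bi-Lipschitz bijection of $X$, and $\|\hat\Phi(e)\|\ge\frac25\|e\|$.

The vector $\hat\Phi(e)$ is a convex combination of $Se$ and $\Phi(e)$. By (17), $\|\hat\Phi(e)\|^2\le\|e\|^2-\frac12\|Ae\|^2$. With (22) and Lemma 1(i) it follows that every orbit of $\hat\Phi$ satisfies

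$$\|e\|_{[k,\infty)}\le2\|e_k\|,\qquad\|e_l-S^{l-k}e_k\|\le CK\|e_k\|^2\qquad(l\ge k,\ \|e_k\|\le r). \tag{23}$$

**A moving splitting of the spectrum.** For $z\ne0$ and an integer $t\ge1$ let $q_t(z)=\|S^tz\|/\|z\|$. Then

$$q_t(Sz)\ge q_t(z),\qquad|q_t(z)-q_t(\tilde z)|\le2\|z-\tilde z\|/\|z\| . \tag{24}$$

The first inequality follows from $\|Sz\|^2\le\|z\|\,\|S^2z\|$. The second follows by comparing the normalized vectors. Set

$$\beta'=1+\frac\beta2,\qquad\varepsilon=\frac15\min_{1/4\le a\le1/2}\big(a^{1/\beta'}-a^{1/\beta}\big).$$

Then $\beta<\beta'<2$ and $0<\varepsilon\le1/20$.

For $s\in[\frac12,1)$ let $t=t(s)$ be the least positive integer with $s^t\le\frac12$, and put $a=s^t\in[\frac14,\frac12]$. Define

$$\chi(z,s)=\begin{cases}1&\text{if }q_t(z)\le a^{1/\beta}+2\varepsilon,\\0&\text{if }q_t(z)\ge a^{1/\beta}+3\varepsilon,\end{cases}$$

with affine interpolation in $q_t(z)$, and put $\chi(z,1)=1$. Roughly, $\chi(z,\cdot)$ selects the modes that decay more slowly than the $\beta$-th power of the orbit of $z$. By (24),

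$$|\chi(z,s)-\chi(\tilde z,s)|\le\frac{2\|z-\tilde z\|}{\varepsilon\|z\|} . \tag{25}$$

We call a sequence $(z_k)_{k\ge k_-}$ of nonzero vectors *regular* if, for all $t\ge1$ and $l\ge k\ge k_-$,

$$\Big|\frac{\|z_{k+t}\|}{\|z_k\|}-q_t(z_k)\Big|\le\varepsilon,\qquad q_t(z_l)\ge q_t(z_k)-\varepsilon . \tag{26}$$

In particular, $\|z_l\|\le2\|z_k\|$ for $l\ge k$.

**Lemma 2.** *(i) Every nonzero orbit of $\hat\Phi$ in $\mathcal B_r$ is regular. So is every sequence with $\|z_k-S^kf\|\le\frac\varepsilon5\|S^kf\|$ for some $f\ne0$.*

*(ii) If $z$ is regular, then*

$$s^{k-1-j}\le16\,(\|z_k\|/\|z_j\|)^{\beta}\qquad\text{if }j<k\text{ and }\chi(z_j,s)\ne1,$$

$$s^{k-1-j}\le16\,(\|z_k\|/\|z_j\|)^{\beta'}\qquad\text{if }j\ge k\text{ and }\chi(z_j,s)\ne0 .$$

*Proof.* (i) For an orbit, the first condition in (26) follows from (23). For the second, choose $k=k_0<k_1<\dots<k_n=l$ as follows: $k_{i+1}$ is the first index at which the norm has dropped to at most $\|z_{k_i}\|/2$, or $l$ if that comes earlier. Then $\|z_{k_{i+1}}\|\ge\|z_{k_i}\|/5$. By (23) and (24),

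$$q_t(z_{k_{i+1}})\ge q_t(S^{k_{i+1}-k_i}z_{k_i})-CK\|z_{k_i}\|\ge q_t(z_{k_i})-CKr\,2^{-i} .$$

The sum of the losses is at most $2CKr\le\varepsilon$.

For a sequence close to $(S^kf)$, the numbers $q_t(z_k)$ and $\|z_{k+t}\|/\|z_k\|$ differ from $q_t(S^kf)$ by at most $2\varepsilon/5$ and $3\varepsilon/5$, respectively. Since $q_t(S^kf)$ is nondecreasing in $k$, (26) follows.

(ii) Let $j<k$ and $\chi(z_j,s)\ne1$. By (26), $\|z_{i+t}\|\ge a^{1/\beta}\|z_i\|$ for all $i\ge j$. With $n=\lceil(k-j)/t\rceil$ we obtain

$$a^{n/\beta}\|z_j\|\le\|z_{j+nt}\|\le2\|z_k\|,\qquad s^{k-1-j}\le a^{n-1}\le4a^n .$$

This gives the first estimate.

Let $j\ge k$, $s<1$ and $\chi(z_j,s)\ne0$. By (26), for all $i\le j$,

$$\|z_{i+t}\|\le(a^{1/\beta}+5\varepsilon)\|z_i\|\le a^{1/\beta'}\|z_i\| .$$

With $n=\lfloor(j-k)/t\rfloor$ we obtain

$$\|z_j\|\le2\|z_{k+nt}\|\le2a^{n/\beta'}\|z_k\|,\qquad s^{k-1-j}\le a^{-n-1}\le4a^{-n} .$$

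This gives the second estimate. For $s=1$ it follows from $\|z_j\|\le2\|z_k\|$. □

For a regular null sequence $z$ define

$$\Gamma(z)_k=\sum_{k_-\le j<k}S^{k-1-j}\big(I-\chi(z_j,S)\big)\hat N(z_j)-\sum_{j\ge k}S^{k-1-j}\chi(z_j,S)\hat N(z_j). \tag{27}$$

Whenever the series converges,

$$\Gamma(z)_{k+1}=S\,\Gamma(z)_k+\hat N(z_k). \tag{28}$$

The definition commutes with index shifts. Dropping initial terms of norm at least $r/10$ does not change the remaining values of $\Gamma$.

To estimate $\Gamma$, let $(M_k)_{k\ge k_-}$ be a positive nonincreasing null sequence bounded by $r$. It defines finite intervals and weighted norms

$$I_n=\{k:\ 2^{-n-1}r<M_k\le2^{-n}r\},\qquad[u]_b=\sup_{n\ge0}2^{bn}\|u\|_{I_n} .$$

We call $z$ *admissible* if it is regular, $M_k/2\le\|z_k\|\le2M_k$ for all $k$, and $[z]_1\le4r$.

**Lemma 3.** *For admissible $z,\tilde z$ the series (27) converges, and*

$$[\Gamma(z)]_\beta\le CKr^2,\qquad[\Gamma(z)-\Gamma(\tilde z)]_1\le\tfrac12[z-\tilde z]_1 . \tag{29}$$

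*The second estimate remains valid if the sums, the norms and the comparison with $M$ are all restricted to indices below some $l$. For $k\le l$, the terms with $j\ge l$ in (27) add up to a vector of norm at most*

$$CK\|z_k\|^{\beta'}\|z_l\|^{2-\beta'} . \tag{30}$$

*Proof.* Replace $\hat N(z_j)$ in (27) by an arbitrary $g_j$ with $\|g\|^*_{I_i}\le4^{-i}G$, and call the result $u$. Let $k\in I_n$. Apply Lemma 1(ii) on each $I_i$, with the bounds from Lemma 2(ii). Since $\beta,\beta'<2$,

$$\|u_k\|\le CG\Big(\sum_{i=0}^n2^{-\beta(n-i)}4^{-i}+\sum_{i\ge n}2^{\beta'(i-n)}4^{-i}\Big)\le CG\,2^{-\beta n} . \tag{31}$$

As $u_{k+1}=Su_k+g_k$, Lemma 1(i) on $I_n$ gives $[u]_\beta\le CG$.

By (22), for $g=\hat N(z)$ we may take $G=CKr^2$. This proves the first estimate in (29). Keeping in (31) only the intervals that meet $[l,\infty)$ gives (30).

The difference $\Gamma(z)-\Gamma(\tilde z)$ is the sum of two parts. The first has the multipliers of $z$ and $g=\hat N(z)-\hat N(\tilde z)$. By (22) we may take $G=CKr[z-\tilde z]_1$.

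The second part is

$$\sum_jS^{k-1-j}\pi_j(S)\hat N(\tilde z_j),\qquad\pi_j=\chi(\tilde z_j,\cdot)-\chi(z_j,\cdot).$$

By (25), $|\pi_j|\le C[z-\tilde z]_1/r$. Where $\pi_j\ne0$, one of the two values of $\chi$ differs from $1$ and one differs from $0$. Hence both bounds of Lemma 2(ii) are available in terms of $M$, and (31) holds with $G=CKr[z-\tilde z]_1$. This part solves the homogeneous recursion, so Lemma 1(i) applies again.

Altogether $[\Gamma(z)-\Gamma(\tilde z)]_\beta\le CKr[z-\tilde z]_1$. Since $[\cdot]_1\le[\cdot]_\beta$ and $Kr$ is small, (29) follows. The argument is the same for restricted indices. □

*Proof of Theorem 3.* Let $\hat\Sigma=\{e\in\mathcal B_r:\hat\Phi^k(e)\to0\}$.

**Step 1: definition of $H$.** For $e_0\in\hat\Sigma\setminus\{0\}$ consider the two-sided orbit $e_k=\hat\Phi^k(e_0)$. We claim that it leaves $\mathcal B_r$ as $k\to-\infty$.

Choose $t$ with $\|e_t\|\le\varepsilon\|e_0\|$. By (26), $q_t(e_0)\le2\varepsilon$. Hence $\|e_{k+t}\|\le4\varepsilon\|e_k\|$ for all $k\le0$ with $\|e_k\|\le r$. If the whole orbit stayed in $\mathcal B_r$, we would get $\|e_0\|\le(4\varepsilon)^nr$ for all $n$, which is impossible.

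So $\{k:\|e_k\|\le r\}$ is a half-line. On it, the orbit is admissible for $M_k=\|e_k\|$, by Lemma 2 and (23). Define

$$H(e_0)=e_0-\Gamma(e)_0,\qquad H(0)=0 .$$

Shift invariance gives $H(e_k)=e_k-\Gamma(e)_k$, and (28) gives $H\circ\hat\Phi=S\circ H$. By (29),

$$\|H(e_0)-e_0\|\le CKr^{2-\beta}\|e_0\|^\beta\le\|e_0\|/100 . \tag{32}$$

Since $S^kH(e_0)=H(e_k)\to0$, we have $H(e_0)\perp\mathcal N(A)$.

**Step 2: surjectivity.** Let $\mathcal V=\{f\in\mathcal N(A)^\perp:\|f\|<r/40\}$ and $0\ne f\in\mathcal V$. The numbers $M_k=\|S^kf\|$ tend to $0$ as $k\to\infty$ and to $\infty$ as $k\to-\infty$. We work on the half-line $\{k:M_k\le r/3\}=[k_-,\infty)$. Note that $M_{k_-}>r/6$.

Consider the complete metric space of sequences with

$$[z-(S^kf)_k]_1\le\varepsilon r/10 .$$

These sequences satisfy $\|z_k-S^kf\|\le\frac\varepsilon5M_k$. They are admissible by Lemma 2(i) and Lemma 1(i). By (29), the map $z\mapsto(S^kf)_k+\Gamma(z)$ is a contraction of this space into itself.

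By (28), its fixed point $z$ is an orbit of $\hat\Phi$. It lies in $\mathcal B_r$ and tends to $0$. Since $\|z_{k_-}\|>r/10$, the earlier points of this orbit do not contribute to $\Gamma$. Hence $H(z_0)=f$.

**Step 3: injectivity and continuity in both directions.** At $0$ these properties follow from (32). Fix $e_0\in\hat\Sigma$ with $0<\|e_0\|\le r/3$, and fix $l\ge1$. Use $M_k=\|e_k\|$ on $\{k:\|e_k\|\le r/3\}=[k_-,\infty)$. Then $M_{k_-}>2r/15$. Suppose that $\tilde e_0\in\hat\Sigma$ satisfies

$$0.9\,M_k\le\|\tilde e_k\|\le1.1\,M_k\qquad(k_-\le k\le l). \tag{33}$$

For both orbits, the indices below $k_-$ do not contribute to $\Gamma$.

Let $[\cdot]_{1,l}$ be the norm $[\cdot]_1$ restricted to $k_-\le k<l$. Split the sums (27) at $j=l$. The terms with $j<l$ are covered by the restricted form of (29). The terms with $j\ge l$ solve the homogeneous recursion for $k\le l$, and are covered by (30) and Lemma 1(i). We obtain

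$$\Big[(e-\tilde e)-\big(S^k(H(e_0)-H(\tilde e_0))\big)_k\Big]_{1,l}\le\tfrac12[e-\tilde e]_{1,l}+CKr^{\beta'}M_l^{2-\beta'} . \tag{34}$$

Let $\tilde e_0\to e_0$. By continuity of $\hat\Phi$ and its inverse, (33) eventually holds and $[e-\tilde e]_{1,l}\to0$. So (34) gives

$$\limsup\|H(\tilde e_0)-H(e_0)\|\le CKr^{\beta'}M_l^{2-\beta'} .$$

Letting $l\to\infty$ proves continuity at $e_0$.

Now let $H(\tilde e_0)\to H(e_0)$. Eventually $\|S^k(H(\tilde e_0)-H(e_0))\|\le M_k/100$ for $k_-\le k\le l$. By (32), inequality (33) then holds at every such $k$ with $\|\tilde e_k\|\le r$. This includes all $k\ge0$. It extends down to $k_-$ by induction, because (33) at $k$ gives $\|\tilde e_{k-1}\|\le\frac52\cdot1.1\cdot\frac r3<r$. Now (34) yields

$$\limsup\|\tilde e_0-e_0\|\le2CKr^{\beta'}M_l^{2-\beta'} .$$

Letting $l\to\infty$ shows that $\tilde e_0\to e_0$. This proves injectivity and continuity of the inverse.

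Finally put $\mathcal U=H^{-1}(\mathcal V)$. By (32), $\mathcal U$ lies in the interior of $\mathcal B_{r/20}$, where $\hat\Phi=\Phi$ and $\hat\Sigma$ coincides with $\Sigma$. It is relatively open, and it is invariant because $S\mathcal V\subseteq\mathcal V$. □

## 5 Noisy data and convergence rates

The linear Landweber iteration propagates the noise $\xi=y^\delta-y$ by $w_k=\sum_{j<k}S^jA^*\xi$. We show that the nonlinear iteration does the same to first order. Stability estimates of a similar kind for Newton type methods are given in [13].

**Theorem 4.** *Let (2), (5) and (7) hold, and let $x_0^\delta=x_0$ with $\|x_0-x^\dagger\|\le\rho_0$.*

*(i) If $\delta\sqrt k\le\rho_0$, then $x_k^\delta$ is well defined and $\|x_k^\delta-x_k\|\le8\delta\sqrt k$.*

*(ii) If $x_k\to x^\dagger$, then $\|x_k^\delta-x_k-w_k\|=o(\delta\sqrt k)$ as $k\to\infty$ and $\delta\sqrt k\to0$, uniformly in the noise.*

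*(iii) For $\delta>0$ the index (9) is finite, and with a constant depending only on $\tau$,*

$$\|x_{k_*}^\delta-x^\dagger\|\le C_\tau\inf_{k\ge0}\big(\|x_k-x^\dagger\|+\delta\sqrt k\big). \tag{35}$$

*Proof.* Write $e_j^\delta=x_j^\delta-x^\dagger$, $D_j=F(x_j^\delta)-y^\delta$ and $T_j=T(e_j^\delta)$. We may assume $2K\rho_0\le0.05$. As long as $\|e_j^\delta\|\le2\rho_0$, we have $\|T_j\|\le1$, and (5) gives

$$\|T_je_j^\delta-D_j\|\le0.05\|D_j\|+1.05\,\delta . \tag{36}$$

Consequently

$$\|e_{j+1}^\delta\|^2-\|e_j^\delta\|^2\le-0.9\|D_j\|^2+2.1\,\delta\|D_j\|\le-\tfrac12\|D_j\|^2+3\delta^2 . \tag{37}$$

(i) Induction with (37) gives $\|e_j^\delta\|\le2\rho_0$ for $j\le k$, and $\sum_{j<k}\|D_j\|^2\le8\rho_0^2$. Hence $\|e^\delta\|_{[0,k)}\le5\rho_0$. The difference $v=e^\delta-e$ satisfies $v_0=0$ and

$$v_{j+1}=Sv_j+N(e_j^\delta)-N(e_j)+T_j^*\xi .$$

Lemma 1(i) and Proposition 1 yield

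$$\|v\|_{[0,k]}\le600K\rho_0\|v\|_{[0,k]}+4\delta\sqrt k .$$

Thus $\|v\|_{[0,k]}\le8\delta\sqrt k$.

(ii) The sequence $v-w$ solves the linear recursion with right side $N(e_j^\delta)-N(e_j)+(T_j-A)^*\xi$. Fix $l<k$ and apply Proposition 1 separately on $[0,l)$ and $[l,k)$. On the second interval $E\le2\|e_l\|+8\delta\sqrt k$. Lemma 1(i) gives

$$\|v_k-w_k\|\le CK\Big(\rho_0\sqrt{l/k}+\|e_l\|+\delta\sqrt k\Big)\delta\sqrt k .$$

Since $l$ is arbitrary and $e_l\to0$, the claim follows.

(iii) For $j<k_*$, the middle term of (37) is at most $-0.2\|D_j\|^2$. Hence $k_*$ is finite and the error decreases up to $k_*$. This settles the indices $k$ in (35) with $\delta\sqrt k>\rho_0$. Together with (i) it settles those with $k\le k_*$.

Let $k>k_*$ and $\delta\sqrt k\le\rho_0$. For $j<k$ put $g_j=T_j^*D_j$. Then $\|D_j-T_jg_j\|^2\le\|D_j\|^2-\|g_j\|^2$. If $D_j\ne0$, then (5) and $\|D_j\|\le3\rho_0$ give

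$$\|D_{j+1}\|\le\|D_j\|-\frac{\|g_j\|^2}{2\|D_j\|}+\tfrac43K\|g_j\|^2\le\|D_j\| .$$

If $D_j=0$, the iteration is stationary. So $\|D_j\|\le\tau\delta$ for $k_*\le j<k$. By (36),

$$\|e_j^\delta\|^2-\|e_{j+1}^\delta\|^2\le2\langle D_j,T_je_j^\delta\rangle\le3\tau(\tau+1)\delta^2 .$$

Summing gives $\|e_{k_*}^\delta\|^2\le\|e_k^\delta\|^2+3\tau(\tau+1)\delta^2k$, and (i) completes the proof. □

**Corollary 3.** *Let $X,Y$ be Hilbert spaces, let (5) and (7) hold, and let $\|x_0-x^\dagger\|\le\rho_0$. For every $\nu>0$ the following are equivalent:*

*(a) $W(x_0-x^\dagger)\in X_\nu$;*

*(b) $\|x_k-x^\dagger\|=O(k^{-\nu})$;*

*(c) $\sup_{\|y^\delta-y\|\le\delta}\|x_{k_*}^\delta-x^\dagger\|=O(\delta^{2\nu/(2\nu+1)})$ as $\delta\to0$, with $k_*$ from (9).*

*Proof.* The equivalence of (a) and (b) is Theorem 2(iii). Estimate (35) shows that (b) implies (c).

Assume (c). Since the errors are bounded, the bound in (c) holds for all $\delta>0$ after enlarging its constant. Take $y^\delta=y$ and let $\delta$ decrease to $\|R(e_k)\|/\tau$. Then $k_*\le k$, and so

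$$\|e_k\|\le C'\|R(e_k)\|^{2\nu/(2\nu+1)}$$

with $C'$ independent of $k$. By (17), the numbers $a_k=\|e_k\|^2$ satisfy $a_{k+1}\le a_k-c'a_k^{1+1/(2\nu)}$ for some $c'>0$. Thus $a_k^{-1/(2\nu)}$ increases by at least $c'/(2\nu)$ in each step, unless $a_k$ reaches zero. This proves (b). □

The radius $\rho_0$ and the map $W$ do not depend on $\nu$, and the source norm need not be small.

## 6 Examples

We first show that the map $W$ and the restrictions in Theorem 3 are necessary. Let $Z$ be a Hilbert space. Let $D$ be a positive injective operator on $Z$ with $\|D\|\le1$, and let $b\in Z$ with $\|b\|\le1$. Define

$$F:\mathbb R\times Z\to\mathbb R^2\times Z,\qquad F(\alpha,v)=\Big(\frac\alpha2,\ \frac\alpha2\big(1+\langle b,v\rangle\big),\ Dv\Big),\qquad x^\dagger=0 . \tag{38}$$

This quadratic operator and its derivatives are injective. Its Taylor remainder is $(0,\frac12(\alpha-\tilde\alpha)\langle b,v-\tilde v\rangle,0)$, so (5) holds with $K=1$. We use the step sizes $\omega=\frac12$ and $\omega=\frac14$, for which the scaled operator satisfies (7).

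**Proposition 2.** *There are choices of $Z,D,b$ with each of the following properties. Starting points are assumed sufficiently small, with $\alpha_0\ne0$.*

*(i) For every $(\alpha_0,v_0)$, at most one of the two step sizes gives a Hölder rate. For $v_0=0$ neither does, although $e_0$ is then an eigenvector of $A^*A$.*

*(ii) Condition (6) holds, but for $v_0=0$ the error is not $O(k^{-\nu})$ for any $\nu>\frac12$.*

*(iii) No map satisfies (21) with $\beta=2$.*

*Proof.* With $b_k=\langle b,v_k\rangle$ and $S_D=I-\omega D^2$, the iteration reads

$$\alpha_{k+1}=\Big(1-\frac\omega4\big(1+(1+b_k)^2\big)\Big)\alpha_k,\qquad v_{k+1}=S_Dv_k-c_kb,\qquad c_k=\frac\omega4\alpha_k^2(1+b_k).$$

Since $|b_k|\le\|e_0\|$, the $c_k$ are positive and decay geometrically. Their sum is

$$c^\omega=\frac{\alpha_0^2}{4-\omega}\big(1+O(\|e_0\|)\big).$$

From $\|S_D^{k-1-j}-S_D^k\|\le(j+1)/k$ we get

$$v_k=S_D^k(v_0-c^\omega b)+O(1/k).$$

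Let $Z_\nu$ be the source class of $D^2$, which is a linear space. By (10), for $\nu\le1$ the error is $O(k^{-\nu})$ if and only if $v_0-c^\omega b\in Z_\nu$.

(i) Take $Z=\ell^2$, $D=\operatorname{diag}(2^{-i})$ and $b=(1/(2i))_{i\ge1}$. Then $b$ lies in no $Z_\nu$. The claim follows because $c^{1/2}$ and $c^{1/4}$ are distinct and nonzero.

(ii) Replace this vector $b$ by $Db$, which lies in no $Z_\nu$ with $\nu>\frac12$. Then (6) holds with

$$G_x(y_1,y_2,y_3)=\Big(y_1,\ (1+\langle Db,v\rangle)y_2+\frac\alpha2\langle b,y_3\rangle,\ y_3\Big).$$

(iii) Take $Z=\mathbb R$, $b=1$, $D^2=7/8$, $\omega=\frac12$ and $v_0=0$. The $b_k$ are summable, so $|\alpha_k|\asymp(3/4)^k$ and $c_k\asymp(9/16)^k$. Since $S_D=9/16$, we get $|v_k|\asymp k(9/16)^k$. But $\|e_k\|^2\asymp(9/16)^k$, so (21) with $\beta=2$ would force $v_k=O((9/16)^k)$. □

Part (i) shows that for this operator, on an open dense set of nearby starting points, no condition independent of the step size can guarantee a Hölder rate. Part (ii) shows that the limitation to $\nu\le\frac12$ in [10] cannot be removed if the source condition is imposed on $x_0-x^\dagger$ itself.

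**Remark 2.** Theorem 3 fails under (4), even in one dimension. The function $F(x)=\frac x2\big(1+1/\log(1/|x|)\big)$ is $C^1$ near $0$ with $F'(0)=\frac12$. So it satisfies (4) locally, with arbitrarily small $\eta$. Along a nonzero Landweber orbit, $\sum_k1/\log(1/|x_k|)=\infty$, which gives $x_k/(3/4)^k\to0$. This is incompatible with (21).

We turn to the two identification problems studied in [17]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain. Let $Y=L^2(\Omega)$, $V=H^2(\Omega)\cap H^1_0(\Omega)$ and $f\in L^2(\Omega)$. The forward operator maps the coefficient to the solution $u\in V$ of

$$-\Delta u+cu=f,\qquad X=L^2(\Omega),\quad c^\dagger\ge0, \tag{39}$$

or of

$$-\nabla\cdot(a\nabla u)=f,\qquad X=H^2(\Omega),\quad\min a^\dagger>0 . \tag{40}$$

We recall why (5) holds, cf. [9, 10, 17]. In both cases $F(x)=L(x)^{-1}f$ with $L(x+h)=L(x)+B(h)$. By Sobolev embedding, the symmetric operator $B(h):V\to Y$ has norm at most a constant times $\|h\|_X$. By elliptic regularity, $L(x):V\to Y$ has a uniformly bounded inverse for $x$ near $x^\dagger$. For $w\in Y$,

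$$\langle F(z)-F(x)-F'(x)(z-x),w\rangle=-\langle F(z)-F(x),\,B(z-x)L(x)^{-1}w\rangle .$$

This gives (5), and we obtain the following.

**Corollary 4.** *For (39) and (40), with a constant step size $\omega\le1/(2\|A\|^2)$, the conclusions of Theorems 2, 3, 4 and of Corollary 3 hold for the scaled equation.*

Problem (40) is not covered by results that need range invariance.

**Proposition 3.** *Let $d\in\{2,3\}$, and let $a^\dagger$ and $f>0$ be smooth. There are smooth coefficients $a$ arbitrarily close to $a^\dagger$ for which no bounded operator $G$ satisfies $F'(a)=GF'(a^\dagger)$.*

*Proof.* Let $u^\dagger=F(a^\dagger)$. Choose a small ball $O\subset\Omega$ on which $\nabla u^\dagger\ne0$, and a smooth function $\phi$ on $O$ with $\nabla\phi\ne0$ and $\nabla\phi\cdot\nabla u^\dagger=0$.

The range of $A$ is dense. Indeed, if $w$ is orthogonal to it, then $p=L(a^\dagger)^{-1}w$ satisfies $\nabla u^\dagger\cdot\nabla p=0$. Hence $\int fp^2=\int a^\dagger\nabla u^\dagger\cdot\nabla(p^2)=0$, and $w=0$.

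The functions $u$ with $\nabla\phi\cdot\nabla u=0$ on $O$ form a proper closed subspace of $Y$. So there are smooth $a$ arbitrarily close to $a^\dagger$ for which $u=F(a)$ lies outside this subspace. Choose $\zeta\in C_c^\infty(O)$ with $g=\zeta\,\nabla\phi\cdot\nabla u\not\equiv0$, and put $h_t=\zeta\cos(t\phi)$.

The norm $\|F'(a)h\|$ is equivalent to $\|\nabla\cdot(h\nabla u)\|_{V^*}$, and likewise at $a^\dagger$. We have $\nabla\cdot(h_t\nabla u^\dagger)=\nabla\cdot(\zeta\nabla u^\dagger)\cos(t\phi)$. Two integrations by parts give $\|Ah_t\|=O(t^{-2})$.

On the other hand, $\nabla\cdot(h_t\nabla u)=-t\,g\sin(t\phi)+O(1)$. Testing with $g\sin(t\phi)$, whose norm in $V$ is $O(t^2)$, gives $\|F'(a)h_t\|\ge c'/t$ for large $t$, with $c'>0$. So $\|F'(a)h_t\|/\|Ah_t\|$ is unbounded. □

## Conclusions

In Banach spaces, the tangential cone condition controls the variation of the derivative in all directions. In Hilbert spaces, its strong form makes the Landweber iteration with exact data locally linear, after a change of variables on the set of starting points attracted to the solution. Under the same condition, Hölder rates of every order are determined by the linear source classes, provided that these are applied to the effective initial error $W(x_0-x^\dagger)$.

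The linearization has been proved for constant step sizes in Hilbert spaces only. We do not know whether it has an analogue for the iteration of [17] with nonlinear duality mappings, or for adaptively chosen step sizes.
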